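# A Dichotomy for *A Priori* TSP in the Scenario Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which restrictions on the scenarios make the metric *a priori* traveling salesman problem approximable within a constant factor. We answer this for every restriction that survives the deletion of vertices and scenarios, under the convention that the full vertex set is always a permitted scenario. The only obstruction is formed by the *starlike* instances, which consist of disjoint scenarios and their union. If the restriction rules out some starlike pattern, then we can efficiently find one tour that is within a constant factor of optimal on every scenario. Otherwise, there is no constant-factor approximation unless P = NP, and no $o(\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The latter bound is within a factor $O(\log\log n)$ of the known guarantee for arbitrary scenarios. In particular, assuming $\mathrm P\ne\mathrm{NP}$, the questions of van Ee, van Iersel, Janssen and Sitters on laminar and starlike scenarios have a negative answer.

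**Keywords:** Traveling salesman problem · A priori optimization · Laminar scenarios · Hardness of approximation · Dichotomy

## 1 Introduction

In *a priori* routing, the clients are put in order before it is known which of them need a visit. Once this is known, the order is followed and the other clients are skipped. Different sets of clients prefer different orders, so the difficulty of the problem depends on how these sets overlap. In this paper, we determine which overlaps are harmful.

An instance of *a priori* TSP in the scenario model consists of a metric on a set $V$ of $n$ vertices and an explicit list $\mathcal S$ of subsets of $V$, the *scenarios*, with probabilities $p_S$. For a tour $\tau$ on $V$, let $\tau(S)$ be its length after shortcutting to $S$. We want to minimize $\sum_S p_S\tau(S)$. If $T^*(S)$ is the length of an optimal tour on $S$, then the optimal value OPT is at least $\sum_S p_ST^*(S)$. This is the *master tour lower bound*.

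When vertices are active independently, constant-factor approximations are known [2,3]; see [4] for asymmetric distances. For arbitrary distributions, Schalekamp and Shmoys [5] gave a randomized $O(\log n)$-approximation. Expander graphs show that this is best possible relative to the master tour lower bound [6,7].

The scenario model was studied by van Ee, van Iersel, Janssen and Sitters [1]. They asked which restrictions on the scenarios lead to a constant factor, and they found four: the scenarios are few, small, big (missing few vertices), or nested. They left the case of laminar scenarios open. They singled out its special case of *starlike* instances, where the scenarios are $V$ and the parts of a partition of $V$. They also conjectured that the general problem has no $o(\log n)$-approximation. Their inapproximability bounds are small constants. The larger ones rest on the Unique Games Conjecture, a proof of which has recently been announced [8]; we do not use it. For laminar scenarios, we know of no earlier hardness beyond that of the classical TSP.

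We first give one algorithm that covers all four positive cases of [1]. It only requires that there are no $k$ scenarios that each have $s$ vertices of their own, and its ratio is $7k+s-9$. We then prove our main result, that starlike instances are nearly as hard as general ones. They have no constant-factor approximation unless P = NP, and no $o(\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Next, we show that these two results classify all hereditary restrictions, provided that $V$ is always permitted as a scenario. We close with the same classification for an *a priori* spanning tree problem and with some open questions.

## 2 Star-Free Scenarios

Let $k\ge2$ and $s\ge1$. A *$(k,s)$-star* is a collection of $k$ scenarios, each of which contains at least $s$ vertices that lie in none of the other $k-1$. We call such vertices *private*. Note that $V$ is never a member of a star. In the absence of stars, a few scenarios nearly cover each of the others.

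**Lemma 1.** *Suppose that a family $\mathcal F$ of scenarios has no $(k,s)$-star. In polynomial time, we can find $\mathcal R\subseteq\mathcal F$ with $|\mathcal R|\le k-1$ such that every $S\in\mathcal F$ has at most $s-1$ vertices outside $\bigcup\mathcal R$.*

*Proof.* Start with $\mathcal R=\emptyset$. While some scenario has at least $s$ uncovered vertices, add it. If $\mathcal R$ now has $k$ members, one of them has at most $s-1$ private vertices, and we remove that one. Every round enlarges $|\bigcup\mathcal R|$, so there are at most $n$ rounds. $\square$

Our algorithm combines this lemma with the doubling idea used for nested scenarios in [1]. We ignore scenarios with fewer than two vertices. For every other scenario $S$, we compute a tour of length $T(S)\le\frac32T^*(S)$ [9]. The *level* of $S$ is the integer $j$ with $2^{j-1}<T(S)\le2^j$. Let $\mathcal R_j$ be obtained by applying Lemma 1 to the scenarios of level $j$.

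We maintain a partition of $V$ into subtours, starting with singletons, and we process the members $R$ of the families $\mathcal R_j$ in order of level. To process $R$, choose one vertex of $R$ in each subtour that meets $R$. Write each of these subtours as a sequence starting at its chosen vertex. Concatenate the sequences into one subtour, in the order in which the tour on $R$ visits the chosen vertices. By the triangle inequality, the total length of the subtours grows by at most $T(R)$. At the end, concatenate the remaining subtours arbitrarily to obtain $\tau$.

**Theorem 1.** *If there is no $(k,s)$-star, then this polynomial-time algorithm finds a tour with $\tau(S)\le(7k+s-9)\,T^*(S)$ for every scenario $S$.*

*Proof.* Let $S$ have level $j$ and diameter $D$, so $2D\le T^*(S)$. Put $S'=S\cap\bigcup\mathcal R_j$. Just after level $j$ is processed, each member of $\mathcal R_j$ lies in a single subtour. Hence at most $k-1$ subtours meet $S'$ at that moment. Call them the *parts*. Their total length is at most
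$$(k-1)\sum_{i\le j}2^i\le4(k-1)T(S)\le6(k-1)T^*(S).$$
Later steps preserve the cyclic order of each part. So this also bounds the total length of those edges of $\tau$, shortcut to $S'$, that have both ends in one part.

The other edges are *transitions*. A later subtour that contains $b\ge1$ parts has at most $2(b-1)$ transitions when shortcut to $S'$. This follows by induction, since concatenating $d\ge2$ subtours that meet $S'$ creates at most $d\le2(d-1)$ transitions. Thus the transitions cost at most $2(k-2)D\le(k-2)T^*(S)$.

Finally, each of the at most $s-1$ vertices of $S\setminus S'$ adds at most $2D\le T^*(S)$. The three bounds sum to $(7k+s-9)T^*(S)$. $\square$

The four positive cases of [1] are all star-free:

- $m$ scenarios contain no $(m+1,1)$-star;
- scenarios of size at most $c$ contain no $(2,c+1)$-star;
- scenarios of size at least $n-c$ contain no $(c+2,1)$-star;
- nested scenarios contain no $(2,1)$-star.

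In the first three cases, the dedicated arguments of [1] give better constants. In the nested case, Theorem 1 gives ratio 6, compared with 9 in [1].

## 3 Starlike Scenarios

We now show that large stars cannot be handled.

**Theorem 2.** *The following hold for metric a priori TSP on starlike instances.*

*(a) There is no constant-factor approximation algorithm, unless $\mathrm P=\mathrm{NP}$.*

*(b) For some constant $c_0>0$, there is no $(c_0\log n/\log\log n)$-approximation algorithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*(c) There are arbitrarily large instances with $\mathrm{OPT}=\Omega(\log n/\log\log n)\sum_Sp_ST^*(S)$.*

The plan is to build overlapping scenarios on a set of *sites*, and to make them disjoint by giving each scenario its own vertex at each site that it uses. The scenario $V$ then charges the tour for returning to a site many times. This link between the scenarios is weak. If we aim for a gap of order $g$, the tour can afford about $g$ visits per site, and each scenario may use whichever visit suits it. The construction has to withstand this freedom.

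**The coloring game.** Petrank [10] showed that for some constant $\varepsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic. We call the latter graphs *far*. We may assume $\varepsilon\le1/6$, so that $K_4$ is far.

Let $H$ be a graph with edge set $E$. Let $0<\lambda\le1$, let $t$ be a positive integer, and put $U=E^t$. A *label* of a tuple $u=(e_1,\dots,e_t)\in U$ gives, for each coordinate $i$ separately, a proper 3-coloring of the two ends of $e_i$. Every tuple has $\sigma=6^t$ labels.

A random *view* $v$ of $u$ is drawn independently in each coordinate. With probability $\lambda$, the entry $v_i$ is a uniformly random end of $e_i$, and otherwise it is blank. The *signature* $\pi_v(a)$ of a label $a$ lists the colors that $a$ gives to the non-blank entries of $v$. By a random view we mean a random view of a uniformly random tuple. Given $v$, that tuple is uniform on the set $U_v$ of tuples compatible with $v$.

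In the coloring game, one player receives a uniform $u$ and answers a label $a$. The other receives a random view $v$ of $u$ and answers a signature. They win if this signature is $\pi_v(a)$. The players may use shared and private randomness, but they cannot communicate.

**Lemma 2.** *For every $\lambda$ there is a constant $c=c(\lambda)>0$ such that, if $H$ is far, the players win with probability at most $\delta=2^{-ct}$.*

*Proof.* Randomness does not help the players. For $t=1$, the strategy of the second player is a coloring of $H$, so they lose with probability at least $\varepsilon\lambda/2$. Raz's parallel repetition theorem [11] states that the $t$-fold repetition of a game of value at most $1-\varepsilon'$ has value at most $2^{-ct}$, where $c>0$ depends only on $\varepsilon'$ and the number of answers. $\square$

We choose this game because one proper coloring of $H$ yields winning strategies that together use every label. Feige, Halldórsson, Kortsarz and Srinivasan [12] exploited this symmetry for the domatic number problem.

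**Parameters.** Let $g\ge3$ be an integer. We use two settings, the first for Theorem 2(b) and (c), and the second for Theorem 2(a):
$$\text{(I)}\quad\lambda=1,\ h=g^2;\qquad\qquad\text{(II)}\quad\lambda=\frac1{400g},\ h=1.$$
Let $C=C(\lambda)$ be a positive integer with $2^{cC}\ge(80C)^2$. In both settings, put
$$A=50g,\qquad G=40hA,\qquad\theta=\frac1{720GA},\qquad r=\Big\lceil\frac4\lambda\ln\frac1\theta\Big\rceil,\qquad t=Cr,$$
$$K=G\sigma,\qquad M=\frac{A}{\theta^2}\binom tr6^r,\qquad L=\frac{M^2}{\lambda^4}.$$
Each of $h$, $A$ and $1/\lambda$ is at most $1/\theta\le e^{r/4}$, and $\binom tr\le(eC)^r$. Therefore $hL/\theta\le\theta^{-12}(6eC)^{2r}\le(80C)^{2r}\le1/\delta$, that is,
$$hL\delta\le\theta.\tag{1}$$

**The metric.** Let $q$ be a prime with $gK\le q\le2gK$, and let $X=\mathbb F_q^g$ be the set of *locations*. A *step* is a vector $y\cdot(1,z,\dots,z^{g-1})$ with $y,z\in\mathbb F_q$. In a random step, $y$ and $z$ are uniform and independent. Let $d_X(x,x')$ be the least number of steps with sum $x-x'$, and put $\mathbf e=(0,\dots,0,1)$. This is the metric of a standard expander built from low-degree polynomials; see for example [13].

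**Lemma 3.** *The diameter of $X$ is $g$, and $d_X(0,y\mathbf e)=g$ for all $y\ne0$. Moreover, let $Y,Y'\subseteq X$ have densities $f,f'$. For a uniform $x\in X$ and random steps $\gamma,\gamma'$, all independent,*
$$\Pr[x+\gamma\in Y,\ x+\gamma'\in Y']\le ff'+K^{-2}\sqrt{ff'}.$$

*Proof.* Any $g$ distinct values of $z$ give a Vandermonde basis, so the diameter is at most $g$. Suppose that $y\mathbf e$ is a sum of at most $g-1$ steps. We may assume that their values of $z$ are distinct. The first $g-1$ coordinates then force all these steps to be zero, so $y=0$.

Adding a random step is a symmetric Markov operator on $X$. Its eigenvalue at the character indexed by $w$ is $\Pr_z[\sum_{i=0}^{g-1}w_iz^i=0]$. For $w\ne0$, this lies between $0$ and $g/q\le1/K$. The inequality follows by expanding the two indicator functions in characters and applying Cauchy–Schwarz. $\square$

A *site* is a triple $(u,a,x)$ consisting of a tuple, one of its labels and a location. There are $N=|U|\sigma|X|$ sites. Two distinct sites with locations $x$ and $x'$ have distance $1+d_X(x,x')$. Every vertex of the instance is placed at a site, and distinct vertices at the same site have distance $1/n$. This defines a metric.

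**The scenarios.** For each view $v$, number its at most $3^t$ signatures $b$ by distinct elements $\kappa_v(b)\in\mathbb F_q$. Let $\Omega_v$ be the set of triples $(u,a,\gamma)$, where $u\in U_v$, $a$ is a label of $u$, and $\gamma$ is a step given by its pair $(y,z)$.

A random *small scenario* is generated as follows. Draw a view $v$, an independent uniform $x\in X$, and $K$ *samples* from $\Omega_v$. For each sample $(u,a,\gamma)$, the scenario has a vertex at the site
$$\big(u,\ a,\ x+\kappa_v(\pi_v(a))\,\mathbf e+\gamma\big).$$

To limit the number of scenarios, we make the samples only pairwise independent. Take a prime $q'$ with $N\le q'\le2N$, and note that $K$ and $|\Omega_v|$ are at most $N$. Fix a map $\mathbb F_{q'}\to\Omega_v$ under which every element has at most $2q'/|\Omega_v|$ preimages. Sample $i$ is the image of $\xi+i\xi'$, where $\xi,\xi'\in\mathbb F_{q'}$ are uniform and independent of each other and of $(v,x)$. This gives the following property.

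$(*)$ Given $v$ and $x$, an event concerning one sample is at most twice as likely as under uniform sampling from $\Omega_v$. An event concerning two samples is at most four times as likely as under independent uniform sampling.

Each outcome $(v,x,\xi,\xi')$ gets its own $K$ vertices, and $V$ is the set of all these vertices. The scenarios are $V$ and the small scenarios, so the instance is starlike. There are at most $(3|E|)^t\le N/|X|$ views. Hence $n\le4N^4$, and the instance can be built in time polynomial in $N$. We choose the probabilities so that the objective is a fixed multiple of
$$\Phi(\tau)=\frac{\tau(V)}N+\frac{\mathbb E[\tau(S)]}K,$$
where $S$ is a random small scenario.

By Lemma 3, two vertices of one small scenario have distance at most 3 if their signatures agree, and at least $g-1$ otherwise. All distances are at most $g+1$.

**Lemma 4.** *For every $H$, we have $T^*(V)\le4N$, and $T^*(S)\le4K$ for all small scenarios $S$. If $H$ is 3-colorable, then one tour meets all these bounds, so it has $\Phi(\tau)\le8$.*

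*Proof.* Doubling a spanning tree gives a tour on $X$ of $d_X$-length at most $2|X|$. Take the pairs $(u,a)$ in any order. For each pair, go through its sites along this tour from a fixed starting location, and visit all vertices at a site consecutively. The resulting tour has length at most $3N+1\le4N$. Visiting a small scenario signature by signature costs at most $3K+3^t(g+1)\le4K$.

Now let $\chi$ be a proper 3-coloring of $H$. For each pair $(u,a)$ and coordinate $i$, exactly one permutation $\rho_i$ of the colors turns the restriction of $\chi$ to $e_i$ into $a_i$. Call $(\rho_1,\dots,\rho_t)$ the *class* of the pair. There are $\sigma$ classes. In the tour above, take the pairs class by class.

Under a view $v$, the signature of a pair has entries $\rho_i(\chi(v_i))$, so it depends only on the class. A small scenario therefore changes signature at most $\sigma$ times along the tour. It costs at most $3K+\sigma(g+1)\le4K$. $\square$

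The following lemma is proved in the next section.

**Lemma 5.** *Let $H$ be far. In setting (I), assume also that $gN\le2^{h-1}$. Then every tour with $\tau(V)\le gN$ has $\mathbb E[\tau(S)]\ge(g-1)K/2$. Consequently, every tour has $\Phi(\tau)\ge(g-1)/2$.*

*Proof (of Theorem 2).* By Lemmas 4 and 5, an approximation ratio below $(g-1)/16$ suffices to distinguish 3-colorable graphs from far graphs.

For (a), use setting (II) with an arbitrarily large constant $g$. Then $t$ and $q$ are constants, so $N$ is polynomial in $|E|$.

In setting (I), $C$ is an absolute constant, so $t=O(\log g)$ and $q=g^{O(1)}$. If $g\ge\log_2|E|$, then $N=2^{O(g\log g)}$. Hence $g=\Omega(\log n/\log\log n)$, and $gN\le2^{h-1}$ as soon as $g$ is at least some absolute constant $g_0$.

For (b), take $g=\max\{g_0,\lceil\log_2|E|\rceil\}$. The reduction then runs in time $|E|^{O(\log\log|E|)}$. For (c), take $H=K_4$ and let $g$ grow. On the scale of $\Phi$, the master tour lower bound is at most 8, while the optimum is at least $(g-1)/2$. $\square$

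## 4 Tours with Few Visits per Site

In this section, we prove Lemma 5. Let $H$ be far, and fix a tour with $\tau(V)\le gN$. For each view, we will cut the tour into at most $K/10$ intervals, called cells. Most consecutive vertices of a small scenario then lie in a common cell. We will show that such vertices rarely have the same signature.

**Visits and masses.** A *visit* is a maximal run of consecutive vertices of $\tau$ at one site. Moving to another site costs at least 1, so there are at most $gN$ visits. A site is *crowded* if it has more than $A=50g$ visits. At most $N/50$ sites are crowded. We discard their visits, and we number the other visits along the tour, starting anywhere. From now on, only these are called visits, and intervals refer to this numbering.

For a set $J$ of visits, let $\mu_{u,a}(J)$ be the number of visits in $J$ to sites $(u,a,\cdot)$, divided by $|X|$. Define the *masses*
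$$\mu_u=\sum_a\mu_{u,a},\qquad\mu_v=\mathbb E_{u\in U_v}\,\mu_u,\qquad\mu=\mathbb E_{u\in U}\,\mu_u.$$
The set of all visits has mass at most $A$ under $\mu_{u,a}$, at most $A\sigma$ under $\mu_u$ and $\mu_v$, and at most $g\sigma$ under $\mu$. A single visit has mass at most 1.

**Cells and containers.** For a view $v$, scan the visits and close an interval as soon as its $\mu_v$-mass reaches 1. This gives at most $A\sigma+1\le2A\sigma$ intervals, the *$v$-intervals*. Each has mass at most 2, and each but the last has mass at least 1.

We refine the $v$-intervals into *cells*. Each cell $B$ is assigned a *container* $I\supseteq B$, taken from one of $h$ partitions that do not depend on $v$.

- In setting (I), these are the partitions into dyadic intervals of lengths $1,2,\dots,2^{h-1}$. There are at most $2^{h-1}$ visits, so each $v$-interval splits into at most $2h$ dyadic intervals. These are the cells, and each is its own container.
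- In setting (II), there is one partition, obtained by the same scan with $\mu$ in place of $\mu_v$. The cells are the nonempty intersections of its intervals $I$ with the $v$-intervals, and $I$ is the container.

In both settings, a view has at most $4hA\sigma=K/10$ cells, and each has $\mu_v$-mass at most 2.

We also split the visits of each tuple $u$, in order, into *blocks* of $\mu_u$-mass exactly $M$. The last block may be smaller. Blocks do not depend on the view.

Fix $v$, and consider a visit to $(u,a,x)$ with $u\in U_v$. Its signature is $\pi_v(a)$. Let $B$ be its cell and $I$ the container of $B$. The visit is

- *light* if $\mu_u(I)\le L$;
- *heavy* if $\mu_u(B)\ge M$;
- *clumped* if the visits in its block that share its signature have $\mu_u$-mass more than $\theta M$.

It is *good* if it is not clumped and is light or heavy. Otherwise it is *bad*.

The first part of the next proof uses the fact that a large set of labels rarely has a small projection. Håstad [14] used a property of this kind for repeated games.

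**Lemma 6.** *For a random view $v$, the expected $\mu_v$-mass of the bad visits is at most $\sigma/50$.*

*Proof.* Equivalently, we draw a uniform $u$ and a random view $v$ of $u$, and we bound the expected $\mu_u$-mass.

*Clumped visits.* Fix a visit to $(u,a,x)$. At most $\binom tr6^r$ labels differ from $a$ in at most $r$ coordinates. Their visits have total mass at most $A\binom tr6^r=\theta^2M$. Every other label has the same signature as $a$ with probability at most $(1-\lambda/2)^r\le\theta^2$. So the visits in the block that share the signature of $a$ have expected mass at most $2\theta^2M$. By Markov's inequality, the visit is clumped with probability at most $2\theta$. The expected mass of the clumped visits is thus at most $2\theta g\sigma\le\sigma/100$.

*Visits that are neither light nor heavy.* In setting (I) there are none, since $I=B$ and $L\ge M$. In setting (II), fix a container $I$. Write $\varphi(u)=\mu_u(I)$ and $\bar\varphi(v)=\mu_v(I)=\mathbb E[\varphi(u)\mid v]$. Note that $\mathbb E\varphi=\mu(I)\le2$. Let $Z(u,v)$ be the indicator of the event
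$$\varphi(u)>L\quad\text{and}\quad\bar\varphi(v)>\lambda\varphi(u)/M.$$
We claim that
$$\mathbb E[\varphi(u)Z(u,v)]\le2\lambda\,\mu(I).\tag{2}$$

To prove this, assign each coordinate independently and uniformly to one of $1/\lambda$ groups, and pick a random end of each $e_i$. Let $v^j$ show the picked ends in group $j$ and be blank elsewhere. Each pair $(u,v^j)$ is distributed as $(u,v)$. Given only the grouping, the views $v^j$ are independent, and each $\bar\varphi(v^j)$ has mean $\mu(I)$.

Put $Z_j=Z(u,v^j)$. If $Z_i=Z_j=1$, then $\bar\varphi(v^i)\bar\varphi(v^j)>\lambda^2L\varphi(u)/M^2=\varphi(u)/\lambda^2$. Hence, for $i\ne j$,
$$\mathbb E[\varphi(u)Z_iZ_j]\le\lambda^2\mu(I)^2\le2\lambda^2\mu(I).$$
We have $\sum_jZ_j\le1+\sum_{i<j}Z_iZ_j$, and there are at most $1/(2\lambda^2)$ pairs. So $\sum_j\mathbb E[\varphi(u)Z_j]\le2\mu(I)$, which proves (2).

Now fix $u$ and $v$, and consider the visits of $u$ in $I$ that are neither light nor heavy. If $\varphi(u)\le L$, there are none. If $Z(u,v)=1$, their mass is at most $\varphi(u)$. In the remaining case, note that $I$ contains at most $\bar\varphi(v)+2$ cells, and that each cell contributes less than $M$. Their mass is then at most
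$$M(\bar\varphi(v)+2)\le\lambda\varphi(u)+2M\le2\lambda\varphi(u),$$
because $2M\le\lambda L$. By (2), their expected mass is at most $4\lambda\mu(I)$. Summing over the containers gives at most $4\lambda g\sigma=\sigma/100$. $\square$

For a view $v$, a cell $B$ and a signature $b$, consider the visits in $B$ with signature $b$. Let $\ell_{B,b}$ be the $\mu_v$-mass of those that are light. Let $\eta_{B,b}$ be the $\mu_v$-mass of those that are heavy and not clumped.

**Lemma 7.** *For every view, $\sum_{B,b}\eta_{B,b}^2\le6\theta A\sigma$.*

*Proof.* Let $u\in U_v$ satisfy $\mu_u(B)\ge M$. Since $B$ is an interval, it meets at most $\mu_u(B)/M+2\le3\mu_u(B)/M$ blocks of $u$. In each block, the unclumped visits with signature $b$ have mass at most $\theta M$. Averaging over $u\in U_v$ gives $\eta_{B,b}\le3\theta\mu_v(B)\le6\theta$. Finally, $\sum_{B,b}\eta_{B,b}\le A\sigma$. $\square$

For the light visits, we turn the tour into a strategy for the coloring game. We use correlated sampling, as in Holenstein [15].

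**Lemma 8.** *We have $\mathbb E_v\sum_{B,b}\ell_{B,b}^2\le2\theta A\sigma$.*

*Proof.* Fix one of the $h$ partitions, say $\mathcal P$. For $I\in\mathcal P$, put $F_I(u,a)=\mu_{u,a}(I)$ if $\mu_u(I)\le L$, and $F_I(u,a)=0$ otherwise. Let $F_I(u)=\sum_aF_I(u,a)\le L$.

For a given view, the cells with container $I$ are disjoint subsets of $I$. A sum of squares of nonnegative numbers is at most the square of their sum. Hence the cells with a container in $\mathcal P$ contribute at most
$$W=\mathbb E_{v}\,\mathbb E_{u,u'\in U_v}\sum_{I\in\mathcal P}\ \sum_{a,a':\,\pi_v(a)=\pi_v(a')}F_I(u,a)F_I(u',a'),$$
where $u$ and $u'$ are independent given $v$.

Let the players share a sequence of independent uniform points of $\mathcal P\times[0,L]$. The *region* of a tuple $u$ is $\{(I,y):y<F_I(u)\}$. Its total length is at most $A\sigma$. The first player takes the first point $(I,y)$ in the region of $u$, and privately chooses the answer $a$ with probability $F_I(u,a)/F_I(u)$. If the region is empty, the answer is arbitrary. The second player privately draws a uniform $u'\in U_v$, obtains a label $a'$ of $u'$ by the same rule, and answers $\pi_v(a')$.

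Fix $u$, $u'$ and $I$ with $F_I(u),F_I(u')>0$. The first point in the union of the two regions is uniform in that union. So both players select $I$ with probability at least $\min\{F_I(u),F_I(u')\}/(2A\sigma)$. They select $I$ and then the labels $a,a'$ with probability at least
$$\frac{F_I(u,a)F_I(u',a')}{2A\sigma\max\{F_I(u),F_I(u')\}}\ge\frac{F_I(u,a)F_I(u',a')}{2A\sigma L}.$$
They therefore win with probability at least $W/(2A\sigma L)$. Lemma 2 gives $W\le2A\sigma L\delta$. Now sum over the $h$ partitions and apply (1). $\square$

*Proof (of Lemma 5).* Draw a small scenario $S$, with view $v$. Call a sample *spoiled* if its site is crowded or has a bad visit.

Under uniform sampling from $\Omega_v$, the site of a sample is uniform among the sites whose tuple lies in $U_v$. Averaged over $v$, it is uniform among all sites. So it is crowded with probability at most $1/50$. By Lemma 6, it has a bad visit with probability at most $1/50$. By $(*)$, the expected number of spoiled samples is at most $4K/50\le K/10$.

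Say that two samples *collide* if they have the same signature and their sites have good visits in a common cell. We first bound the probability of this for independent uniform samples $(u,a,\gamma)$ and $(u',a',\gamma')$.

Fix $v,u,a,u',a'$ with $\pi_v(a)=\pi_v(a')$. Let $f_B$ be the fraction of locations $y$ for which $(u,a,y)$ has a good visit in the cell $B$. Define $f'_B$ likewise for $(u',a')$. The two samples have locations $x'+\gamma$ and $x'+\gamma'$, where $x'$ is uniform and independent of the steps. By Lemma 3, they collide with probability at most
$$\sum_B\Big(f_Bf'_B+K^{-2}\sqrt{f_Bf'_B}\Big)\le\sum_Bf_Bf'_B+\frac A{K^2}.$$
Here we used Cauchy–Schwarz, together with $\sum_Bf_B\le A$ and $\sum_Bf'_B\le A$.

Now average over $v,u,a,u',a'$, counting zero when the signatures differ. By Lemmas 7 and 8, the collision probability is at most
$$\frac1{\sigma^2}\,\mathbb E_v\sum_{B,b}(\ell_{B,b}+\eta_{B,b})^2+\frac A{K^2}\le\frac{16\theta A}\sigma+\frac A{K^2}.$$
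By $(*)$, the expected number of colliding pairs in $S$ is at most
$$4\binom K2\Big(\frac{16\theta A}\sigma+\frac A{K^2}\Big)\le32\,\theta AGK+2A\le\frac K{10},$$
where we used $\theta AG=1/720$ and $K\ge240A$.

Finally, list the $K$ vertices of $S$ along $\tau$, from the point where the numbering of the visits starts. From the $K-1$ consecutive pairs, remove

- the pairs containing a spoiled sample, at most $2K/10$ in expectation;
- the remaining pairs whose vertices lie in different cells, at most $K/10-1$ because the cells are intervals;
- the colliding pairs, at most $K/10$ in expectation.

In expectation, at least $K/2$ pairs are left. The two vertices of such a pair lie in good visits of one cell and do not collide. So their signatures differ, and their distance is at least $g-1$. Hence $\mathbb E[\tau(S)]\ge(g-1)K/2$.

A tour with $\tau(V)>gN$ has $\Phi(\tau)>g$, which gives the last statement of the lemma. $\square$

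## 5 Hereditary Classes of Scenarios

A class $\mathcal C$ of set systems $(V,\mathcal S)$ is *hereditary* if it is closed under renaming vertices, deleting a scenario, and deleting a vertex from $V$ and from all scenarios. A *$\mathcal C$-instance* has as its scenarios a member of $\mathcal C$, possibly together with $V$ itself. The metric and the probabilities are arbitrary.

**Theorem 3.** *Every hereditary class $\mathcal C$ falls under exactly one of the following cases.*

*(a) For some $k\ge2$, no member of $\mathcal C$ has a $(k,k)$-star. Then $\mathcal C$-instances have a deterministic $(8k-9)$-approximation algorithm, even relative to the master tour lower bound.*

*(b) Every starlike instance is a $\mathcal C$-instance. Then $\mathcal C$-instances have no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, and no $o(\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Unconditionally, OPT can exceed the master tour lower bound by a factor $\Omega(\log n/\log\log n)$.*

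*Proof.* Suppose that no member has a $(k,k)$-star. Adding $V$ creates no star, so Theorem 1 applies. Moreover, a starlike instance with $k$ parts of size $k$ is then not a $\mathcal C$-instance.

Otherwise, for every $k$, some member has a $(k,k)$-star. By deleting scenarios and vertices, we obtain from it every partition with at most $k$ parts of size at most $k$. So $\mathcal C$ contains all partitions, and Theorem 2 applies. $\square$

Laminar families fall under (b), and so do families of intervals in an ordering of $V$. Case (a) contains more than the four classes of Sect. 2. For example, a union of $w$ nested families has no $(w+1,1)$-star. A family in which any two scenarios together miss at most $c$ vertices has no $(3,c+1)$-star.

## 6 Consequences for Minimum Spanning Trees

In the Probabilistic MST problem under Closest Ancestor [16], there is a root that is always active. We choose a spanning tree, and in each scenario every other active vertex pays the distance to its closest active ancestor. We consider metric instances in which the scenarios, without the root, are those of a $\mathcal C$-instance.

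**Corollary 1.** *In case (a) of Theorem 3, this problem has a $(16k-18)$-approximation algorithm. In case (b), both inapproximability statements hold for it, under the same assumptions.*

*Proof.* We use the correspondence from [1]. A tour, read as a path from the root, is a tree of no greater cost in any scenario. The preorder of a tree is a tour of at most twice its cost in every scenario. So it suffices to consider *a priori* TSP with a root.

Adding a root to all scenarios creates no star, which settles (a). For (b), put the root at any site in the construction of Sect. 3. This does not shorten any tour, and it adds at most $2(g+1)$ to the cost of each scenario. The gap becomes 9 versus $(g-1)/2$. $\square$

## 7 Conclusion

For hereditary restrictions that permit the scenario $V$, and assuming $\mathrm P\ne\mathrm{NP}$, a constant-factor approximation exists exactly when the master tour lower bound is tight up to a constant. Both hold exactly when some starlike pattern is excluded.

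Three questions remain. The first is whether the threshold for starlike instances is $\log n/\log\log n$ or $\log n$, or lies in between. The second is whether Theorem 2(b) holds assuming only $\mathrm P\ne\mathrm{NP}$. The third is what happens when $V$ is not automatically permitted. Theorems 1 and 2 remain valid, but they no longer cover all classes, since disjoint scenarios are easy without their union. A natural first case is that in which the scenarios are the root paths of a tree on $V$.
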